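# A CONVERGENCE PROOF FOR PERCEPTRONS WITHOUT AUXILIARY CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The perceptron error-correction procedure makes only finitely many corrections on a finite, strictly separable set of inputs, whatever the initial weights and the order of presentation. We prove this by following the distance from the weight vector to the line through a solution. The proof chooses no auxiliary constant, does not rescale the solution, and compares no rates of growth. In these respects it is simpler than the shortest earlier proof known to us, although it is about as long. The argument also applies to a continuous analogue, and to unbounded inputs that have a uniform positive margin and lie within a bounded distance of the line.

## I INTRODUCTION

Two short proofs of the perceptron convergence theorem are in general use.

Novikoff [1], following Rosenblatt and Block [2], shows that the squared length of the weight vector grows at most linearly in the number of corrections. The Cauchy–Schwarz inequality shows that it also grows at least quadratically, a contradiction. Moran, Nachum, Panasoff and Yehudayoff [3] give a variant based on the convex hull of the inputs.

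The second proof is the simplest we know. It multiplies a solution by a sufficiently large constant and checks that every correction reduces the squared distance to the resulting point by a fixed amount. It is due to Ridgway [4], is presented by Block and Levin [5] and by Duda and Hart [6], and has recently been extended by Bauschke and Tung [7], whose attribution we follow. The idea that corrections approach a solution goes back to Agmon [8] and to Motzkin and Schoenberg [9].

Our purpose is to remove the one device that Ridgway's proof still needs, the calibrated multiple of the solution. We measure distance to the whole line through the solution, so that nothing has to be chosen. If corrections went on forever, the weight vector would climb along this line without bound, and its squared distance from the line would then be forced below zero.

The gain is modest. Our proof has no parameter to choose and no constants to balance, but it is not shorter than Ridgway's. By length alone it matches the best earlier proof and does not beat it. Section III sets the two side by side.

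The ingredients are not new. The deletion of idle steps, the steady climb along the solution, and the expansion of a square all occur in [1]. Splitting an iterate along and across a separating direction is used in the study of gradient descent, for example by Ji and Telgarsky [10] and by Wu, Braverman and Lee [11]. Only the arrangement is offered as our own. We have not seen it in print, but cannot be sure of priority for a theorem proved so often.

## II STATEMENT OF THE THEOREM

We keep the notation of [1], in which $(\cdot,\cdot)$ is the scalar product.

**Theorem.** Let $w_1,\ldots,w_N$ be vectors in a Euclidean space, and suppose that some vector $y$ satisfies

$$(w_i,y)>\theta>0,\qquad i=1,\ldots,N. \tag{1}$$

Given any vector $v_0$ and any sequence $i_1,i_2,\ldots$ of indices from $\{1,\ldots,N\}$, put

$$v_n=\begin{cases}v_{n-1}&\text{if }(w_{i_n},v_{n-1})>\theta,\\ v_{n-1}+w_{i_n}&\text{if }(w_{i_n},v_{n-1})\le\theta.\end{cases} \tag{2}$$

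Then $v_n$ equals a fixed vector $\tilde v$ for all sufficiently large $n$.

*Remarks:*

(1) A step of the second kind in (2) is called a *correction*. No $w_i$ is zero, so every correction changes the weight vector. The theorem thus says that the corrections are finite in number.

(2) If every index occurs infinitely often, as is assumed in [1], then each $w_i$ is presented again after the last correction. Hence $(w_i,\tilde v)>\theta$ for all $i$.

## III PROOF OF THEOREM

Suppose there are infinitely many corrections, and number only these steps. With $e=y/\|y\|$, write

$$v_n=h_ne+p_n,\qquad w_{i_n}=a_ne+b_n,\qquad p_n,\,b_n\perp e.$$

Then $h_n=h_{n-1}+a_n$ and $p_n=p_{n-1}+b_n$, and the condition for a correction reads

$$a_nh_{n-1}+(b_n,p_{n-1})\le\theta. \tag{3}$$

The $a_n$ take finitely many values, all positive by (1). So $h_n\to+\infty$, the first term of (3) tends to $+\infty$, and the second must tend to $-\infty$. Since the $b_n$ are bounded,

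$$\|p_n\|^2-\|p_{n-1}\|^2=2(b_n,p_{n-1})+\|b_n\|^2\;\longrightarrow\;-\infty. \tag{4}$$

This is impossible for a sequence of nonnegative numbers $\|p_n\|^2$. ∎

*Remarks:*

(1) For comparison, here is Ridgway's argument in the same setting. Put $M=\max_i\|w_i\|^2$ and $\lambda=1+M/\theta$. When $v$ is corrected by $w$,

$$\|v+w-\lambda y\|^2-\|v-\lambda y\|^2=2(w,v)-2\lambda(w,y)+\|w\|^2<2\theta-2\lambda\theta+M=-M,$$

and this can happen only finitely often.

The rescaling cannot simply be omitted. On the real line, take $\theta=1$, $w=4$, $y=\tfrac12$ and $v=0$. The correction then moves $v$ farther from $y$.

(2) Ridgway's quantity splits as

$$\|v_n-\lambda y\|^2=(h_n-\lambda\|y\|)^2+\|p_n\|^2.$$

Our proof discards the first term, which is the only one containing $\lambda$. The margin no longer has to be weighed against the threshold and the lengths of the inputs, because a term tending to infinity absorbs every bounded one. Accordingly, we use from (1) only that each $(w_i,y)$ is positive. The price is the observation that $h_n\to+\infty$, which Ridgway does not need.

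(3) The proof is also related to Novikoff's, since

$$\|y\|^2\|p_n\|^2=\|y\|^2\|v_n\|^2-(v_n,y)^2$$

is the gap in the Cauchy–Schwarz inequality. He estimates the two terms on the right separately and compares their growth. We follow their difference, which is visibly nonnegative.

## IV AN ANALOGOUS THEOREM

The continuous theorem of [1], in its qualitative form, follows in the same way.

**Theorem.** Let $v(t)$, $0\le t<\infty$, be a continuously differentiable curve in a Euclidean space. Suppose that $(dv/dt,\,y)>C>0$ for all $t$, where $y$ and $C$ are fixed. Then $(dv/dt,\,v)$ is not bounded above.

Write $v=he+p$ as before. Since $dh/dt>C/\|y\|$, both $h$ and $h\,dh/dt$ tend to $+\infty$. If $(dv/dt,\,v)$ were bounded above, we would have

$$\frac12\frac{d}{dt}\|p\|^2=\left(\frac{dv}{dt},v\right)-h\frac{dh}{dt}\;\longrightarrow\;-\infty,$$

and $\|p\|^2$ would eventually be negative. ∎

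*Remark:* Both theorems rest on one principle. The scalar product of step and position is the sum of a part along the line and a part across it. The first tends to $+\infty$. The second cannot tend to $-\infty$, because up to a bounded error it is half the change in a square. So their sum cannot stay below a threshold.

## V GEOMETRICAL INTERPRETATION

Call the line through $y$ the *axis*, and call $h$ the *height* of $v=he+p$. An input $w=ae+b$ with $b\ne0$ causes a correction at height $h$ exactly when $p$ lies in the half-space

$$(b,p)\le\theta-ah.$$

As the height grows, this half-space recedes from the axis in the direction $-b$. From far out in that direction, adding $b$ moves $p$ back toward the axis. Thus every correction raises the weight vector, and every sufficiently high correction also draws it inward.

This picture suggests that the inputs need only lie in a half-cylinder about the axis, and that their lengths need not be bounded.

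**Theorem.** Let $e$ be a unit vector in a real inner product space. Let $W$ be any set of vectors $ae+b$ with $b\perp e$, $a\ge\gamma>0$ and $\|b\|\le\rho$, where $\gamma$ and $\rho$ are fixed. For any real $\theta$, any $v_0$, and any sequence of inputs from $W$, rule (2) makes finitely many corrections. If $v_0=0$ and $\theta\ge0$, their number is at most

$$1+\frac{2\theta+\rho^2}{\gamma^2}. \tag{5}$$

Section III proves the first assertion. It used the finiteness of the input set only to bound the $a_n$ away from zero and to bound the $b_n$.

For the second assertion, suppose that at least $n\ge1$ corrections occur. Since $v_0=0$, we have $a_kh_{k-1}\ge(k-1)\gamma^2$ at the $k$th correction. Then (3) and the identity in (4) give

$$\|p_k\|^2-\|p_{k-1}\|^2\le2\theta+\rho^2-2(k-1)\gamma^2.$$

Summing over $k=1,\ldots,n$ yields

$$0\le\|p_n\|^2\le n(2\theta+\rho^2)-n(n-1)\gamma^2,$$

so $n$ is at most (5). ∎

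For a finite input set, take $\gamma$ to be the least $a$ and $\rho$ the greatest $\|b\|$. Then $M\ge\gamma^2+\rho^2$, so (5) never exceeds the usual bound $(2\theta+M)/\gamma^2$. It can be much smaller. For the plane vectors with coordinates $(1,1)$ and $(L,-1)$, where $L\ge1$, take $\theta=0$ and let $e$ be the first coordinate vector. Then (5) equals $2$, while the usual bound is $L^2+1$.

We do not claim that (5) is beyond the older method. It also follows from Novikoff's two estimates if the sum $\sum a_k^2$ is retained in both and then cancelled. In the present proof that sum never appears.

## REFERENCES

[1] A. B. J. Novikoff, "On Convergence Proofs for Perceptrons," Technical Report, SRI Project 3605, Stanford Research Institute (January 1963).

[2] H. D. Block, "The Perceptron: A Model for Brain Functioning. I," *Reviews of Modern Physics*, Vol. 34, No. 1 (1962).

[3] S. Moran, I. Nachum, I. Panasoff and A. Yehudayoff, "On the Perceptron's Compression," arXiv:1806.05403 (2018).

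[4] W. C. Ridgway, *An Adaptive Logic System with Generalizing Properties*, Ph.D. thesis, Stanford University (1962).

[5] H. D. Block and S. A. Levin, "On the Boundedness of an Iterative Procedure for Solving a System of Linear Inequalities," *Proc. Amer. Math. Soc.*, Vol. 26, pp. 229–235, Sec. 2 (1970).

[6] R. O. Duda and P. E. Hart, *Pattern Classification and Scene Analysis*, Chapter 5 (Wiley, New York, 1973).

[7] H. H. Bauschke and T. T. Tung, "Finite Convergence of a Generalized Perceptron Algorithm," arXiv:2604.22265 (2026).

[8] S. Agmon, "The Relaxation Method for Linear Inequalities," *Canadian J. of Math.*, Vol. 6, pp. 382–392 (1954).

[9] T. S. Motzkin and I. J. Schoenberg, "The Relaxation Method for Linear Inequalities," *Canadian J. of Math.*, Vol. 6, pp. 393–404 (1954).

[10] Z. Ji and M. Telgarsky, "Gradient Descent Aligns the Layers of Deep Linear Networks," *International Conference on Learning Representations* (2019).

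[11] J. Wu, V. Braverman and J. D. Lee, "Implicit Bias of Gradient Descent for Logistic Regression at the Edge of Stability," arXiv:2305.11788 (2023).
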